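\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of Oracle Complexity Separation\\ for Tensor Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamzolov, Gasnikov and Dvurechensky showed that a sum of two convex functions with Lipschitz $p$-th derivatives can be minimized while calling the oracle of each summand, up to logarithmic factors, only as often as if it were minimized alone. We give a short, self-contained proof of these bounds for convex and for uniformly convex sums. It uses one elementary procedure twice. The procedure turns affine lower bounds that are accurate on small balls into one that is accurate on a large ball. No estimating sequence, step-size search or analysis of inexact proximal steps is needed. In the convex case the logarithmic factors disappear. The proof also applies unchanged to summands of different orders of smoothness, whose optimal combination was posed as an open problem in the same paper.
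\end{abstract}

\section{Introduction}

Tensor methods minimize a convex function by means of its derivatives up to order $p$. Their basic step is a convex problem \cite{nesterov}, and their best possible error after $N$ oracle calls is of order $N^{-(3p+1)/2}$ \cite{arjevani}. This rate was reached up to a logarithm in \cite{monteiro,bubeck,gasnikov19}, and exactly in \cite{kovalev,carmon22}. For a sum $f+g$ one can ask for more. \textit{Can the sum be minimized so that each summand is queried only as often as its own smoothness requires?}

For $p=1$ this is achieved by gradient sliding \cite{lan16,lanouyang}. Kamzolov, Gasnikov and Dvurechensky \cite[Theorems 3 and 4]{kgd} gave a positive answer for every $p$, up to logarithmic factors. They replace $f$ by its regularized Taylor model, keep $g$ intact, and pass the resulting subproblem to an inner tensor method. Their proof, and its later presentation in \cite{meta}, has four ingredients:
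\begin{enumerate}
\item[(i)] the Monteiro--Svaiter estimating sequence and a growth bound for its weights;
\item[(ii)] a search for an implicitly defined step size, whose analysis is taken from \cite{bubeck};
\item[(iii)] an analysis of inexact outer steps under a relative bound on the gradient residual;
\item[(iv)] uniform convexity of the subproblem, inner restarts, and a conversion between the accuracy of the inner method and that residual bound.
\end{enumerate}
For a single function, (ii) was removed in \cite{kovalev,carmon22}, and Dorn \cite[Lemma 2.2]{dorn} has a very short version of (i). These schemes still require a relative residual bound, so substituting them into the argument leaves (iii) and (iv) in place.

First, we prove the bounds of \cite{kgd} with none of (i)--(iv). We keep the nesting and the model of \cite{kgd}, including the constant $H_{p,f}=2L_{p,f}$, but we replace the acceleration loop. Thus we prove the same complexity theorem with a simpler method, and we do not analyze the original iteration. Our inner method returns a point and an affine lower bound which shows that the point is nearly as good as every point of a given ball. This is also the only input that our outer method needs, so the two fit together directly. Acceleration is a count of two kinds of steps: one contracts the objective value towards a level, and the other is a normalized gradient step.

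Second, we observe that the acceleration loop does not depend on $p$. It therefore combines oracles of different orders optimally. To our knowledge, this question from \cite{kgd} had remained open.

The proof draws on several known ideas. Reducing a gap in phases comes from level methods \cite{lnn,lan15,chen}, and averaged affine lower bounds are the accuracy certificates of \cite{nor}. That about $N$ minimizations over balls of radius $RN^{-3/2}$ suffice for a ball of radius $R$ was shown in \cite{carmon20} by Monteiro--Svaiter acceleration. Our estimate for normalized steps is the perceptron argument \cite{novikoff}, with the averaging weights of \cite{levy}. The view of acceleration as a trade-off between two kinds of progress appears in \cite{allenzhu}. The closest arguments are in two recent papers on minimizing a single function in non-Euclidean geometry. Loginov et al.\ \cite{loginov} count accepted and rejected trials of a level method with Steiner centers, and for higher orders they cut with the tangent of the function at a tensor step. Mart\'inez-Rubio et al.\ \cite{martinez} balance descent against deep cuts, and pass aggregated cuts from an inner solver to an outer level method. What we add is a form of these ideas that can be nested in itself (Lemmas \ref{lem:gap} and \ref{lem:transfer}), which makes the separation of complexities a consequence of one scaling identity.

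\section{Problem Statement and Preliminaries}

Let $E=\R^d$ carry the Euclidean norm, and let $B(x,\rho)$ be the closed ball with center $x$ and radius $\rho>0$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in E}\ F(x)=f(x)+g(x),
\end{equation}
where $f,g:E\to\R$ are convex and their derivatives of order $p\ge1$ are Lipschitz with known constants $L_{p,f},L_{p,g}>0$. (A zero constant may be replaced by an arbitrarily small positive one.) An oracle call for $f$ returns its value and its derivatives up to order $p$ at one point, and likewise for $g$. Constants in $O(\cdot)$ depend only on $p$ unless we say otherwise. Everything stated in this section also holds with $f$ and $g$ exchanged.

Write $\Omega_p(f,x;u)=\sum_{k=0}^p\frac1{k!}D^kf(x)[u-x]^k$. Taylor's formula gives, for $0\le j\le p$,
\begin{equation}\label{eq:taylor}
\|D^jf(u)-D^j_u\Omega_p(f,x;u)\|\le\frac{L_{p,f}}{(p+1-j)!}\|u-x\|^{p+1-j}.
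\end{equation}
One oracle call at $x$ determines the model
\begin{equation}\label{eq:model}
f_x(u)=\Omega_p(f,x;u)+\frac{2L_{p,f}}{p!}\|u-x\|^{p+1}.
\end{equation}
By \eqref{eq:taylor}, $f_x(u)\ge f(u)+\frac{L_{p,f}}{p!}\|u-x\|^{p+1}$, so $f_x$ majorizes $f$ and grows superlinearly. The model is also convex, as observed in \cite{nesterov}. For $p=1$ this is clear. For $p\ge2$ the Hessian of the last term in \eqref{eq:model} is at least $\frac{2(p+1)L_{p,f}}{p!}\|u-x\|^{p-1}I$, so \eqref{eq:taylor} with $j=2$ gives $\nabla^2f_x\succeq\nabla^2f\succeq0$.

As in \cite{kgd}, we count oracle calls only. The tensor steps that we take exactly are minimizations of a model plus an affine function, or of a sum of two models. These are explicit convex problems and need no further oracle calls.

\begin{definition}
Let $\Phi=\phi+\psi$ be a sum of two real functions on $E$, and let $B$ be a ball. A \emph{$\delta$-certificate for $\phi+\psi$ on $B$} consists of a point $y\in E$ and two affine functions, with $\ell_\phi\le\phi$ and $\ell_\psi\le\psi$ on all of $E$, whose sum $\ell=\ell_\phi+\ell_\psi$ satisfies
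\[
\Phi(y)\le\ell(u)+\delta\qquad\text{for all }u\in B.
\]
\end{definition}

We denote a certificate by $(y,\ell)$. The two parts of $\ell$ are stored separately, and convex combinations are taken part by part. The point $y$ need not lie in $B$, and $B$ need not contain a minimizer of $\Phi$. If it does contain one, then $\Phi(y)-\min\Phi\le\delta$.

Algorithm \ref{alg:gap} improves a certificate on a large ball by means of certificates on small balls. Its analysis uses no smoothness.

\begin{algorithm}[ht]
\caption{Gap Reduction}\label{alg:gap}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $\Delta$-certificate $(y_0,\ell_0)$ on $B=B(a,R)$, an integer $N\ge1$, a routine $P$.
\STATE Set $y=y_0$, $z=a$, $h=R/\sqrt N$ and $c=\min_B\ell_0+\Delta/4$.
\REPEAT
\STATE Compute $(w,\ell)=P(x)$ at $x=(1-\frac1N)y+\frac1Nz$.
\IF{$\min_{B(z,h)}\ell\le c$}
\STATE \emph{Descent:} set $y:=w$.
\ELSE
\STATE \emph{Cut:} set $z:=z-h\nabla\ell/\|\nabla\ell\|$. (If $\nabla\ell=0$, stop and return $(y_0,\ell)$.)
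\ENDIF
\UNTIL{there have been $N$ descents or $N$ cuts}
\STATE After $N$ descents, return $(y,\ell_0)$. After $N$ cuts $\ell_1,\dots,\ell_N$, return $(y_0,\bar\ell)$, where $\bar\ell$ is their convex combination with weights proportional to $1/\|\nabla\ell_i\|$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gap}
Let $\Delta>0$, and let $(y_0,\ell_0)$ be a $\Delta$-certificate for $\Phi=\phi+\psi$ on $B(a,R)$. Suppose that, for every $x$, $P(x)$ is a $\frac{\Delta}{4N}$-certificate for $\Phi$ on $B(x,RN^{-3/2})$. Then Algorithm \ref{alg:gap} calls $P$ at most $2N-1$ times and returns a $\frac34\Delta$-certificate for $\Phi$ on $B(a,R)$.
\end{lemma}

The proof is in Appendix \ref{app:gap}. Smoothness enters through the next lemma, proved in Appendix \ref{app:transfer}. Put $c_p=(4p+6)^{p+1}/p!$.

\begin{lemma}\label{lem:transfer}
For any function $\psi$, one tensor step and one oracle call for $f$ turn a $\delta$-certificate for $f_x+\psi$ on $B(x,\rho)$ into a $(\delta+c_pL_{p,f}\rho^{p+1})$-certificate for $f+\psi$ on the same ball.
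\end{lemma}

To join the two lemmas, define
\[
n_f(\rho,\delta)=\left(\frac{c_pL_{p,f}\rho^{p+1}}{\delta}\right)^{\frac2{3p+1}},
\]
and define $n_g$ in the same way. The loss in Lemma \ref{lem:transfer} is at most $\delta$ exactly when $n_f(\rho,\delta)\le1$. Since $\frac32(p+1)-1=\frac{3p+1}2$, we have the scaling identity
\begin{equation}\label{eq:scaling}
n_f\bigl(\rho N^{-3/2},\,\delta/N\bigr)=n_f(\rho,\delta)/N,
\end{equation}
and the same for $n_g$. This determines the parameters of Algorithm \ref{alg:phases}.

\begin{algorithm}[ht]
\caption{Repeated Gap Reduction for $f+\psi$}\label{alg:phases}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a ball $B(a,R)$, an accuracy $\e>0$, a subroutine $S$.
\STATE For $k\ge0$ put
\[
\Delta_k=(4/3)^k\e,\quad N_k=\lceil n_f(R,\Delta_k/8)\rceil,\quad \rho_k=RN_k^{-3/2},\quad \delta_k=\Delta_k/(8N_k),
\]
and let $K$ be the first index with $N_K=1$.
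\STATE Define $P_k(x)$: form $f_x$, run $S(x,\rho_k,\delta_k)$, and convert its output by Lemma \ref{lem:transfer}.
\STATE Set $(y,\ell)=P_K(a)$.
\FOR{$k=K,K-1,\dots,1$}
\STATE Update $(y,\ell)$ by Algorithm \ref{alg:gap} on $B(a,R)$ with $\Delta=\Delta_k$, $N=N_k$, $P=P_k$.
\ENDFOR
\RETURN $(y,\ell)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phases}
Suppose that, for all $x\in E$ and $\rho,\delta>0$, $S(x,\rho,\delta)$ is a $\delta$-certificate for $f_x+\psi$ on $B(x,\rho)$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:phases} returns an $\e$-certificate for $f+\psi$ on $B(a,R)$. Outside $S$, it makes $O(1+n_f(R,\e))$ oracle calls for $f$ and does not access $\psi$.
\item[(b)] If each run $S(x,\rho,\delta)$ makes $O(1+n_g(\rho,\delta))$ oracle calls for $g$, then all runs together make $O(1+n_f(R,\e)+n_g(R,\e))$ such calls.
\end{enumerate}
\end{lemma}

The proof sums two geometric series and is given in Appendix \ref{app:phases}.

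\section{Uniformly convex functions}

Our method for \eqref{eq:problem} is Algorithm \ref{alg:phases} for $f$, with Algorithm \ref{alg:phases} for $g$ as its subroutine. We first describe it on one ball and then restart it.

\begin{lemma}\label{lem:combination}
For any ball $B(a,R)$ and any $\e>0$, an $\e$-certificate for $f+g$ on $B(a,R)$ can be computed with $O(1+n_f(R,\e))$ oracle calls for $f$ and $O(1+n_f(R,\e)+n_g(R,\e))$ oracle calls for $g$.
\end{lemma}

\begin{proof}
Fix a model $f_x$. For any $x'$, let $y$ minimize the explicit convex function $g_{x'}+f_x$. The tangents of the two models at $y$ add up to the constant $g_{x'}(y)+f_x(y)$. Together with $y$, they form a $0$-certificate for $g_{x'}+f_x$ on every ball.

Use this as the subroutine in Lemma \ref{lem:phases}(a), with $g$ in the role of $f$ and with $\psi=f_x$. For any $\rho,\delta>0$ we obtain a $\delta$-certificate for $f_x+g$ on $B(x,\rho)$, at the cost of $O(1+n_g(\rho,\delta))$ calls for $g$ and none for $f$.

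Use this in turn as the subroutine in Lemma \ref{lem:phases}, now for $f$ and with $\psi=g$. Parts (a) and (b) give the two bounds.
\end{proof}

Recall that $F$ is \emph{$r$-uniformly convex} with constant $\sigma_r>0$ if
\[
F(y)\ge F(x)+\la\nabla F(x),y-x\ra+\frac{\sigma_r}{r}\|y-x\|^r\qquad\text{for all }x,y\in E.
\]
Let $x_*$ be the minimizer of $F$. As in the restart schedule of \cite{kgd}, the method is given $r$, $\sigma_r$, a point $x_0$ and a radius $R\ge\|x_0-x_*\|$. Put
\[
N_f=\left(\frac{L_{p,f}R^{p+1-r}}{\sigma_r}\right)^{\frac2{3p+1}},\qquad
N_g=\left(\frac{L_{p,g}R^{p+1-r}}{\sigma_r}\right)^{\frac2{3p+1}},
\]
and $T=\max\{1,\lceil\frac1r\log_2\frac{\sigma_rR^r}{r\e}\rceil\}$. The following are the bounds $\tilde O(N_f)$ and $\tilde O(N_g)$ of \cite[Theorem 3]{kgd}, with the logarithm and the rounding written out.

\begin{theorem}\label{thm:uniform}
Let $f$ and $g$ be convex with Lipschitz $p$-th derivatives, where $p\ge1$ and $L_{p,f}\le L_{p,g}$. Let $F=f+g$ be $r$-uniformly convex with $2\le r\le p+1$. Then a point $y$ with $F(y)-F(x_*)\le\e$ can be found with $O(T(1+N_f))$ oracle calls for $f$ and $O(T(1+N_g))$ oracle calls for $g$. If $r<p+1$, the counts are $O(T+N_f)$ and $O(T+N_g)$, with constants depending on $p$ and $r$.
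\end{theorem}

\begin{proof}
Put $R_t=2^{-t}R$ and $\e_t=\frac{\sigma_r}{r}R_{t+1}^r$. Given $x_t$ with $\|x_t-x_*\|\le R_t$, let $x_{t+1}$ be the point of the $\e_t$-certificate on $B(x_t,R_t)$ provided by Lemma \ref{lem:combination}. Then
\[
\frac{\sigma_r}{r}\|x_{t+1}-x_*\|^r\le F(x_{t+1})-F(x_*)\le\e_t,
\]
so $\|x_{t+1}-x_*\|\le R_{t+1}$ and the construction continues. After $T$ stages, $F(x_T)-F(x_*)\le\e_{T-1}\le\e$. Moreover,
\[
n_f(R_t,\e_t)=(c_p\,r2^r)^{\frac2{3p+1}}\;2^{-\frac{2(p+1-r)}{3p+1}t}\,N_f,
\]
and likewise for $g$. Since $n_f\le n_g$, stage $t$ makes $O(1+n_f(R_t,\e_t))$ calls for $f$ and $O(1+n_g(R_t,\e_t))$ calls for $g$. Summing over $0\le t<T$ gives both claims.
\end{proof}

\section{General convex functions}

Without uniform convexity a single stage is enough, and no regularization is needed. We obtain the bounds of \cite[Theorem 4]{kgd} without their logarithmic factors.

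\begin{theorem}\label{thm:convex}
Let $f$ and $g$ be convex with Lipschitz $p$-th derivatives, where $p\ge1$ and $L_{p,f}\le L_{p,g}$. Let $F=f+g$ have a minimizer $x_*$ in a given ball $B(x_0,R)$. Then a point $y$ with $F(y)-F(x_*)\le\e$ can be found with
\[
O\left(1+\left(\frac{L_{p,f}R^{p+1}}{\e}\right)^{\frac2{3p+1}}\right)
\quad\text{and}\quad
O\left(1+\left(\frac{L_{p,g}R^{p+1}}{\e}\right)^{\frac2{3p+1}}\right)
\]
oracle calls for $f$ and for $g$, respectively.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:combination} to $B(x_0,R)$ and use $n_f\le n_g$. The resulting certificate satisfies $F(y)\le\ell(x_*)+\e\le F(x_*)+\e$.
\end{proof}

\section{Functions of different orders of smoothness}

Identity \eqref{eq:scaling} has the same form for every order, so the two summands need not share one.

\begin{theorem}\label{thm:orders}
Let $p,q\ge1$. Let $f$ be convex with $L_{q,f}$-Lipschitz $q$-th derivative and an oracle of order $q$. Let $g$ be convex with $L_{p,g}$-Lipschitz $p$-th derivative and an oracle of order $p$. If $F=f+g$ has a minimizer $x_*$ in a given ball $B(x_0,R)$, then a point $y$ with $F(y)-F(x_*)\le\e$ can be found with
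\[
O\left(1+\left(\frac{L_{q,f}R^{q+1}}{\e}\right)^{\frac2{3q+1}}\right)
\quad\text{and}\quad
O\left(1+\left(\frac{L_{p,g}R^{p+1}}{\e}\right)^{\frac2{3p+1}}\right)
\]
oracle calls for $f$ and for $g$, respectively. The constants depend only on $p$ and $q$.
\end{theorem}

\begin{proof}
Define $f_x$ and $n_f$ with $q$ in place of $p$. Lemma \ref{lem:gap} involves no order, and Lemma \ref{lem:transfer} involves the order of one function only. The proof of Lemma \ref{lem:phases}(b) uses only that $n_g$ satisfies \eqref{eq:scaling} and is a negative power of its second argument. Hence Lemmas \ref{lem:phases} and \ref{lem:combination} remain valid, for either assignment of the outer and inner roles. Apply Lemma \ref{lem:combination} to $B(x_0,R)$, taking as the outer function the one with the smaller of the values $n_f(R,\e)$ and $n_g(R,\e)$.
\end{proof}

These bounds are optimal. In sufficiently high dimension, every deterministic method of order $p$ needs $\Omega((LR^{p+1}/\e)^{2/(3p+1)})$ calls on some convex function with $L$-Lipschitz $p$-th derivative and a minimizer in $B(x_0,R)$ \cite[Theorem 3]{arjevani}. This lower bound applies to each count in Theorem \ref{thm:orders}, because the other summand may be identically zero.

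\section{Conclusion}

The separation of oracle complexities for tensor methods rests on two facts. Certificates on balls of radius $RN^{-3/2}$ reduce the gap on a ball of radius $R$ by a constant factor in fewer than $2N$ steps. A certificate for a Taylor model becomes a certificate for the function after one more oracle call. Applying these facts once to each summand gives the bounds of \cite{kgd}, removes the logarithms in the convex case, and covers oracles of different orders. We have not optimized the constants, and we have not studied the arithmetic cost of the tensor steps.

\begin{thebibliography}{99}

\bibitem{allenzhu}
Z.~Allen-Zhu and L.~Orecchia.
Linear coupling: An ultimate unification of gradient and mirror descent.
In {\em Innovations in Theoretical Computer Science}, 2017.

\bibitem{arjevani}
Y.~Arjevani, O.~Shamir, and R.~Shiff.
Oracle complexity of second-order methods for smooth convex optimization.
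{\em Mathematical Programming}, 178:327--360, 2019.

\bibitem{bubeck}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford.
Near-optimal method for highly smooth convex optimization.
In {\em Conference on Learning Theory}, pages 492--507, 2019.

\bibitem{carmon22}
Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Optimal and adaptive Monteiro--Svaiter acceleration.
arXiv:2205.15371, 2022.

\bibitem{carmon20}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian.
Acceleration with a ball optimization oracle.
arXiv:2003.08078, 2020.

\bibitem{chen}
Y.~Chen, G.~Lan, Y.~Ouyang, and W.~Zhang.
Fast bundle-level type methods for unconstrained and ball-constrained convex optimization.
arXiv:1412.2128, 2014.

\bibitem{dorn}
Y.~Dorn.
Optimal oracle complexity of superfast convex methods.
arXiv:2612.25554, 2026.

\bibitem{meta}
A.~Gasnikov, D.~Dvinskikh, P.~Dvurechensky, D.~Kamzolov, V.~Matyukhin, D.~Pasechnyuk, N.~Tupitsa, and A.~Chernov.
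Accelerated meta-algorithm for convex optimization problems (in Russian).
arXiv:2004.08691, 2020.

\bibitem{gasnikov19}
A.~Gasnikov, P.~Dvurechensky, E.~Gorbunov, E.~Vorontsova, D.~Selikhanovych, C.~A. Uribe, B.~Jiang, H.~Wang, S.~Zhang, S.~Bubeck, et~al.
Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives.
In {\em Conference on Learning Theory}, pages 1392--1393, 2019.

\bibitem{kgd}
D.~Kamzolov, A.~Gasnikov, and P.~Dvurechensky.
On the optimal combination of tensor optimization methods.
arXiv:2002.01004, 2020.

\bibitem{kovalev}
D.~Kovalev and A.~Gasnikov.
The first optimal acceleration of high-order methods in smooth convex optimization.
arXiv:2205.09647, 2022.

\bibitem{lan15}
G.~Lan.
Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization.
{\em Mathematical Programming}, 149:1--45, 2015.

\bibitem{lan16}
G.~Lan.
Gradient sliding for composite optimization.
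{\em Mathematical Programming}, 159:201--235, 2016.

\bibitem{lanouyang}
G.~Lan and Y.~Ouyang.
Accelerated gradient sliding for structured convex optimization.
arXiv:1609.04905, 2016.

\bibitem{lnn}
C.~Lemar\'echal, A.~Nemirovskii, and Yu.~Nesterov.
New variants of bundle methods.
{\em Mathematical Programming}, 69:111--147, 1995.

\bibitem{levy}
K.~Y. Levy.
Online to offline conversions, universality and adaptive minibatch sizes.
In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{loginov}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh.
The complexity of convex optimization with mismatched geometry.
arXiv:2609.32910, 2026.

\bibitem{martinez}
D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina.
Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization.
arXiv:2609.21880, 2026.

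\bibitem{monteiro}
R.~D.~C. Monteiro and B.~F. Svaiter.
An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods.
{\em SIAM Journal on Optimization}, 23(2):1092--1125, 2013.

\bibitem{nor}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
{\em Mathematics of Operations Research}, 35(1):52--78, 2010.

\bibitem{nesterov}
Yu.~Nesterov.
Implementable tensor methods in unconstrained convex optimization.
{\em Mathematical Programming}, 186:157--183, 2021.

\bibitem{novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In {\em Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

\end{thebibliography}

\appendix

\section{Proof of gap reduction}\label{app:gap}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Each call of $P$ leads to a descent or a cut, so there are at most $2N-1$ calls. By the choice of $c$,
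\begin{equation}\label{eq:start}
\Phi(y_0)\le c+\tfrac34\Delta.
\end{equation}

\emph{Descents.} In a descent there is $u\in B(z,h)$ with $\ell(u)\le c$. The point $(1-\frac1N)y+\frac1Nu$ lies within distance $h/N=RN^{-3/2}$ of $x$. Evaluating the certificate $(w,\ell)$ at this point and using $\ell(y)\le\Phi(y)$, we get
\[
\Phi(w)\le\Bigl(1-\frac1N\Bigr)\Phi(y)+\frac1N\Bigl(c+\frac\Delta4\Bigr).
\]
Thus a descent replaces $G=\Phi(y)-c-\Delta/4$ by a number that is at most $(1-\frac1N)G$, while a cut leaves $G$ unchanged. Initially $G\le\Delta/2$ by \eqref{eq:start}, and $(1-\frac1N)^N\le\frac12$. After $N$ descents we therefore have $\Phi(y)\le c+\Delta/2=\min_B\ell_0+\frac34\Delta$, so $(y,\ell_0)$ is the required certificate.

\emph{Cuts.} By \eqref{eq:start}, it suffices to show that the returned affine function is at least $c$ on $B$. This is clear if it is a cut with $\nabla\ell=0$. Otherwise let $z_0=a,z_1,\dots,z_N$ be the successive values of $z$, and put $v_i=\nabla\ell_i$. The point $z_i=z_{i-1}-hv_i/\|v_i\|$ minimizes $\ell_i$ on $B(z_{i-1},h)$, so $\ell_i(z_i)>c$. For every $u\in B$,
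\[
\|z_{i-1}-u\|^2-\|z_i-u\|^2
=h^2+\frac{2h}{\|v_i\|}\la v_i,z_i-u\ra
\ge h^2+\frac{2h}{\|v_i\|}\bigl(c-\ell_i(u)\bigr).
\]
The left-hand sides sum to at most $\|a-u\|^2\le R^2=Nh^2$. Hence $\sum_{i=1}^N(c-\ell_i(u))/\|v_i\|\le0$, which says that $\bar\ell(u)\ge c$.
\end{proof}

\section{From the model to the function}\label{app:transfer}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $m\le f_x$ be the affine minorant of $f_x$ in the given certificate. Let $w$ minimize $f_x-m$ over $E$. Call the oracle at $w$, and replace $m$ by the tangent $m'=\Omega_1(f,w;\cdot)\le f$. Keep the point $y$ and the minorant of $\psi$. Since $f(y)\le f_x(y)$, it remains to show that $m-m'\le c_pL_{p,f}\rho^{p+1}$ on $B(x,\rho)$.

Put $e=f_x-f$, $t=\|w-x\|$ and $M=L_{p,f}/p!$. By \eqref{eq:taylor} and \eqref{eq:model},
\[
e(w)\le\tfrac52Mt^{p+1},\qquad
\bigl\|\nabla e(w)-2(p+1)Mt^{p-1}(w-x)\bigr\|\le Mt^p.
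\]
We have $m(w)\le f_x(w)$ and $\nabla m=\nabla f_x(w)$. So, for $u\in B(x,\rho)$,
\begin{align*}
m(u)-m'(u)&\le e(w)-\la\nabla e(w),w-x\ra+\la\nabla e(w),u-x\ra\\
&\le\tfrac52Mt^{p+1}-(2p+1)Mt^{p+1}+(2p+3)Mt^p\rho\\
&\le\tfrac12Mt^p\bigl((4p+6)\rho-t\bigr).
\end{align*}
The last expression is nonpositive if $t\ge(4p+6)\rho$. Otherwise it is at most $M(4p+6)^{p+1}\rho^{p+1}=c_pL_{p,f}\rho^{p+1}$.
\end{proof}

\section{Repeated gap reduction}\label{app:phases}

\begin{proof}[Proof of Lemma \ref{lem:phases}]
By \eqref{eq:scaling}, $n_f(\rho_k,\delta_k)=n_f(R,\Delta_k/8)/N_k\le1$. Lemma \ref{lem:transfer} then shows that $P_k(x)$ is a $2\delta_k$-certificate for $f+\psi$ on $B(x,\rho_k)$, where $2\delta_k=\Delta_k/(4N_k)$. Since $\rho_K=R$, the pair $P_K(a)$ is in particular a $\Delta_K$-certificate on $B(a,R)$. By Lemma \ref{lem:gap}, pass $k$ of the loop turns a $\Delta_k$-certificate into a $\Delta_{k-1}$-certificate. The output is therefore an $\e$-certificate.

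Including the initial call, each $P_k$ with $0\le k\le K$ is called at most $2N_k$ times. Each such call makes two oracle calls for $f$ and runs $S$ once. For $k<K$ we have $n_f(R,\Delta_k/8)>1$, and hence $N_k\le2n_f(R,\Delta_k/8)$. These bounds decrease geometrically in $k$, so
\[
\sum_{k=0}^KN_k\le1+2\sum_{k\ge0}n_f(R,\Delta_k/8)=O\bigl(1+n_f(R,\e)\bigr).
\]
This proves (a). In (b), the number of calls for $g$ is at most a constant times
\[
\sum_{k=0}^KN_k\bigl(1+n_g(\rho_k,\delta_k)\bigr)
\overset{\eqref{eq:scaling}}{=}\sum_{k=0}^KN_k+\sum_{k=0}^Kn_g(R,\Delta_k/8)
=O\bigl(1+n_f(R,\e)+n_g(R,\e)\bigr).\qedhere
\]
\end{proof}

\end{document}
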